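\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hti}{h_{\mathrm{ti}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spn}{\operatorname{span}}

\title{On time-varying realisations of dynamical structure functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

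\begin{abstract}
A minimal realisation of a dynamical structure function is used to bound from below the number of hidden states in a network. The bound presumes that the network is time-invariant. For transfer functions this presumption is harmless. We show that for dynamical structure functions it is not, and we determine the worst case for real continuous-time networks. Suppose that a linear network with continuous time-varying coefficients and $h$ hidden states realises a given time-invariant dynamical structure function on an interval. Then a) some time-invariant realisation has at most $2h$ hidden states, and the factor $2$ is attained on every bounded interval; b) if the interval is unbounded above, $\frac74h$ hidden states suffice; c) the constant $\frac74$ cannot be lowered, even for exponentially stable networks with analytic periodic coefficients.
\end{abstract}

\section{INTRODUCTION}

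In most networks only some of the states are measured, and one would like to know how many have been missed. The transfer function gives a first lower bound through its McMillan degree. Gon\c{c}alves and Warnick \cite{GW} introduced a finer description, the dynamical structure function $[Q,P]$, which records how each measured state responds to the other measured states and to the inputs.

Minimal realisation of $[Q,P]$ is one of the basic problems listed in \cite{YGSW}. It was treated for restricted classes in \cite{YSWG,YRYSWG}. The closest work to ours is that of Yuan, Glover and Gon\c{c}alves \cite{YGG}, who turn it into the minimisation of a McMillan degree over diagonal transfer matrices and propose an algorithm for the case of simple poles. These papers show that the structure can force more states than the transfer function does. In \cite{YGG} the minimal number of hidden states is put forward as an estimate of the number of unmeasured species in a pathway.

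All of this work compares time-invariant networks with each other, as does the related work on realisations over a graph \cite{LKR}. However, the rates inside a network may be modulated, for instance by a biological clock, and time-invariant responses do not prove that they are constant. This paper asks \emph{whether a time-varying network can produce a time-invariant $[Q,P]$ with fewer hidden states than its minimal realisation, and how many fewer}. For transfer functions no saving is possible \cite{Kalman}. To our knowledge the question has not been considered for dynamical structure functions. The nearest analogue we know concerns feedback, where time-varying controllers can remove decentralised fixed modes \cite{AM}.

Let $\hti$ be the least number of hidden states in a time-invariant realisation, and let $h_\T$ be the least number in a time-varying realisation on an open interval $\T$. Coefficients are real and continuous, and no assumption is made on the multiplicities of poles or zeros. The contributions are:
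\begin{itemize}
\item[a)] on every interval $\hti\le 2h_\T$, and on every bounded interval equality occurs for some $[Q,P]$; if all poles and zeros of $[I-Q,P]$ are real, then $\hti=h_\T$ (Theorem~\ref{th:two});
\item[b)] if $\T$ is unbounded above, then $\hti\le\frac74h_\T$ (Theorem~\ref{th:main});
\item[c)] for every $k\ge1$ there is a stable periodic network with at most $k(4k+1)$ hidden states whose dynamical structure function is time-invariant and has $\hti\ge k(7k+1)$ (Theorem~\ref{th:sharp}).
\end{itemize}
Thus, for a network that runs indefinitely, four sevenths of the time-invariant count is guaranteed, and no larger fraction is.

Several classical ideas are used. The passage from nonvanishing Wronskians to factorisations with variable coefficients goes back at least to P\'olya \cite{Polya}. Lemma~\ref{le:limit} is the one-parameter form of Borel's fixed point argument \cite{Borel}. The last step of Theorem~\ref{th:main} uses the probabilistic method with alterations \cite{AS}. Theorem~\ref{th:sharp} builds a monic matrix polynomial from its spectral data, as in \cite{GLR}.

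We write $A[i,j]$ and $A[i,:]$ for an entry and a row of $A$, $\mathbf e_i$ for the $i$th unit vector, $x_+=\max(x,0)$ and $\ii=\sqrt{-1}$. Throughout, $\partial=-d/dt$. An \emph{exponential polynomial} is a finite linear combination of functions $t^re^{-\lambda t}$, and the numbers $\lambda$ that occur are its \emph{modes}. A space $F$ of smooth functions is \emph{invariant} if $\partial F\subseteq F$. Spaces and dimensions are real unless stated otherwise.

\section{DYNAMICAL STRUCTURE FUNCTIONS OF TIME-VARYING NETWORKS}

Consider, on an open interval $\T=(t_-,t_+)$, the network
\begin{equation}\label{eq:net}
\begin{bmatrix}\dot y\\ \dot z\end{bmatrix}
=\begin{bmatrix}A_{11}(t)&A_{12}(t)\\A_{21}(t)&A_{22}(t)\end{bmatrix}
\begin{bmatrix}y\\ z\end{bmatrix}
+\begin{bmatrix}B_1(t)\\B_2(t)\end{bmatrix}u
\end{equation}
with real continuous coefficients. Here $y\in\R^p$ is measured, $z\in\R^h$ is hidden and $u\in\R^m$ is the input. Put $w=(y,u)$ and $q=p+m$.

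\subsection{Definitions}

A dynamical structure function is a real strictly proper rational $p\times q$ matrix $[Q,P]$ in which the $p\times p$ block $Q$ has zero diagonal. Let $\Sigma_i$ be the system obtained from \eqref{eq:net} by keeping the equations of $y_i$ and $z$ and treating the other entries of $w$ as inputs. Its output is $y_i$.

\begin{definition}
The network \eqref{eq:net} \emph{realises} $[Q,P]$ on $\T$ if, for every $i$ and every piecewise continuous input that vanishes near $t_-$, the response of $\Sigma_i$ from rest is that of the $i$th row of $[Q,P]$.
\end{definition}

For constant coefficients let $[W,V]=[A_{11},B_1]+A_{12}(sI-A_{22})^{-1}[A_{21},B_2]$, and let $R$ be the diagonal part of $W$. The definition then says that $[Q,P]=(sI-R)^{-1}[W-R,V]$, as in \cite{GW,YGG}.

\begin{remark}
Suppose that any subset of the measured states is driven externally. Each remaining $y_i$ still obeys row $i$ of $y=Qy+Pu$. Hence no experiment of this kind, started from rest, distinguishes between two realisations, and none detects that the coefficients vary.
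\end{remark}

\begin{example}\label{ex:short}
Let $p=2$, $Q=0$ and $P=(s^2+1)^{-1}[1,\ 1]^T$. On $(-\pi/2,\pi/2)$ this is realised with one hidden state by
\[
\dot y_i=-y_i\tan t+z/\cos t\quad(i=1,2),\qquad \dot z=u\cos t .
\]
Indeed, if $\ddot y_i+y_i=u$, then $y_i$ and $z=\dot y_i\cos t+y_i\sin t$ solve $\Sigma_i$. We shall see that constant coefficients require two hidden states.
\end{example}

A node whose row of $[Q,P]$ is zero may be relabelled as an input, since deleting its equation, or restoring it as $\dot y_i=-y_i$, affects no other $\Sigma_j$. We therefore assume that no row is zero. Let $d_i$ be the monic least common denominator of row $i$, and let $\nu_i=\deg d_i-1\ge0$. Define
\begin{equation}\label{eq:M}
M_i(s)=d_i(s)\,[I-Q,\,-P][i,:]=s^{\nu_i+1}\mathbf e_i^T+\sum_{r=0}^{\nu_i}M_{ir}s^r ,
\end{equation}
and let $M$ be the matrix with rows $M_i$. A \emph{zero} of $M$ is a point of $\C$ at which its rank is below $p$. Every such point is a pole or a zero of $[I-Q,P]$.

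\subsection{Hidden states as spaces of functions}

The operator $M_i(\partial)$ maps scalar functions to functions with values in $\R^{1\times q}$. It is injective on $C^{\nu_i+1}(\T)$, because a function in its kernel solves $d_i(\partial)\varphi=0$ and so is smooth, and the entries of $M_i$ have no common factor.

\begin{definition}
A \emph{family} $F=(F_1,\dots,F_p)$ consists of finite-dimensional spaces $F_i\subseteq C^{\nu_i+1}(\T)$. We put
\[
Z(F)=\sum_{i=1}^pM_i(\partial)F_i .
\]
The space $F_i$ is \emph{regular at} $t$ if $\varphi\mapsto(\varphi,\partial\varphi,\dots,\partial^{\nu_i-1}\varphi)(t)$ maps it onto $\R^{\nu_i}$. The family is \emph{invariant} if every $F_i$ is.
\end{definition}

Regularity implies $\dim F_i\ge\nu_i$. When $\dim F_i=\nu_i$, it says that the Wronskian of $F_i$ is nonzero at $t$. The next two propositions translate between realisations and families. They are proved in Appendix~\ref{app:A}.

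\begin{proposition}\label{pr:nec}
If $[Q,P]$ has a realisation on $\T$ with $h$ hidden states, then there is a family with $\dim Z(F)\le h$ whose spaces are regular at all points of some interval $[t_*,t_+)$. If the realisation is time-invariant, the family can be taken invariant.
\end{proposition}

\begin{proposition}\label{pr:suf}
If the spaces of a family $F$ are regular at all points of $\T$, then $[Q,P]$ has a realisation on $\T$ with $\dim Z(F)$ hidden states. Moreover, for $\T=\R$:
\begin{itemize}
\item[a)] If $F$ is invariant, the realisation can be taken time-invariant.
\item[b)] Suppose that each $F_i$ is spanned by functions $e^{-\sigma t}f(t)$, with $\sigma<0$ and $f$ real-analytic of a fixed period. Then the coefficients can be taken real-analytic of that period. If also $\dim F_i=\nu_i$ for all $i$, and the determinant of the first $p$ columns of $M$ has all its roots in $\re s<0$, then this realisation is exponentially stable.
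\end{itemize}
\end{proposition}

A finite-dimensional invariant space of scalar functions is the solution space of a differential equation with constant coefficients. If its dimension is at least $\nu_i$, it is therefore regular everywhere. This gives the following counterpart of the optimisation over $R$ in \cite{YGG}.

\begin{corollary}\label{co:ti}
$\hti$ is the minimum of $\dim Z(F)$ over the invariant families with $\dim F_i\ge\nu_i$ for all $i$.
\end{corollary}

\subsection{A limit on the sharing of hidden states}

Rows share hidden states through the space of relations
\[
\N=\Big\{(\varphi_1,\dots,\varphi_p):\ \varphi_i\in C^{\nu_i+1}(\T),\ \sum_iM_i(\partial)\varphi_i=0\Big\}.
\]
By rank and nullity,
\begin{equation}\label{eq:rank}
\dim Z(F)=\sum_i\dim F_i-\dim\Big(\N\cap\bigoplus_iF_i\Big).
\end{equation}

\begin{proposition}\label{pr:count}
The space $\N$ consists of exponential polynomials whose modes are zeros of $M$. Every family satisfies
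\begin{equation}\label{eq:count}
\sum_i(\dim F_i-\nu_i-1)_+\le\dim Z(F).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\section{PROBLEM FORMULATION}

Clearly $h_\T\le\hti$. The rest of the paper solves the following problem for bounded intervals and for intervals that are unbounded above.

\begin{problem}\label{prob}
Given $\T$, find the least constant $\kappa$ such that $\hti\le\kappa\,h_\T$ for every dynamical structure function.
\end{problem}

\begin{remark}
A realisation of $[Q,P]$ also realises $G=(I-Q)^{-1}P$, so $p+h_\T$ is at least the McMillan degree of $G$ \cite{Kalman}. Problem~\ref{prob} therefore concerns only the additional, uncontrollable states that the structure forces \cite{YGG,YRYSWG}.
\end{remark}

By Proposition~\ref{pr:nec} and Corollary~\ref{co:ti}, we must turn a regular family into an invariant one without enlarging $Z(F)$ too much. We first reduce this to linear algebra. The lemmas of this section and the next are proved in Appendix~\ref{app:B}.

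\begin{lemma}\label{le:exp}
There is a family $F$ of exponential polynomials, with $\dim F_i\ge\nu_i$ and $\dim Z(F)\le h_\T$, such that:
\begin{itemize}
\item[a)] every nonreal mode that occurs in $F$ is a zero of $M$;
\item[b)] all but at most $c_0$ of the $F_i$ are regular throughout some interval $[t_*,t_+)$, where $c_0$ is the dimension of the space of elements of $Z(F)$ that have only real modes.
\end{itemize}
\end{lemma}

Fix such a family, and a real polynomial $\chi$ such that $\E=\ker\chi(\partial)$ contains every $F_i$. Write $\E=\E_0\oplus\E_1$, where $\E_0$ has only real modes and $\E_1$ has only nonreal modes. Let $\A\cong\R[s]/(\chi)$ be the algebra of real polynomials in $\partial$ acting on $\E$. By the Chinese remainder theorem, $\A$ contains the projections $\Pi_0,\Pi_1$ onto $\E_0,\E_1$. It also contains the operator $J$ that multiplies $t^re^{-\lambda t}$ by $\ii\operatorname{sgn}(\operatorname{Im}\lambda)$. Thus $J=0$ on $\E_0$ and $J^2=-I$ on $\E_1$.

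The algebra $\A$ acts entrywise on $\E^q$ and commutes with the injective maps $M_i(\partial)$. When we compare a space attached to row $i$ with a subspace of $\E^q$, we identify it with its image under $M_i(\partial)$. With this convention, $F_i\subseteq Z:=Z(F)$.

\begin{lemma}\label{le:limit}
There is a map $Y\mapsto Y^\infty$, from the $J$-invariant subspaces of $\E$ and of $\E^q$ to the invariant ones, that preserves dimensions and inclusions and commutes with every $M_i(\partial)$.
\end{lemma}

\section{THE NUMBER OF HIDDEN STATES THAT TIME VARIATION CAN SAVE}

Throughout Sections~\ref{se:any} and~\ref{se:half} we put $U_i=F_i\cap\E_1$ and $U=Z\cap\E_1^q$. Then
\begin{equation}\label{eq:split}
\dim F_i=\dim\Pi_0F_i+\dim U_i,\qquad \dim Z=\dim\Pi_0Z+\dim U .
\end{equation}

\subsection{Arbitrary intervals}\label{se:any}

\begin{theorem}\label{th:two}
For every $[Q,P]$ and every open interval $\T$, $\hti\le2h_\T$. If all poles and zeros of $[I-Q,P]$ are real, then $\hti=h_\T$. For every bounded $\T$ there is a $[Q,P]$ with $h_\T=1$ and $\hti=2$.
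\end{theorem}

\begin{proof}
The spaces $\Pi_0F_i\oplus(U_i+JU_i)$ are $J$-invariant and have dimension at least $\nu_i$. They lie in the $J$-invariant space $\Pi_0Z\oplus(U+JU)$, whose dimension is at most $\dim Z+\dim U$. Lemma~\ref{le:limit} and Corollary~\ref{co:ti} give $\hti\le h_\T+\dim U\le2h_\T$. If the poles and zeros are real, then $U=0$ by Lemma~\ref{le:exp}a).

In Example~\ref{ex:short} we have $\nu_i=1$ and $M_i=[(s^2+1)\mathbf e_i^T,\,-1]$. If $\hti\le1$, then $F_1=F_2=\spn\{e^{-\mu t}\}$ for a real $\mu$ such that $M_1(\mu)$ and $M_2(\mu)$ are parallel. This is impossible, since $\mu^2+1\ne0$. Hence $\hti=2$ and $h_\T=1$. An affine change of time transfers the example to any bounded interval.
\end{proof}

\subsection{Intervals that are unbounded above}\label{se:half}

The coefficients in Example~\ref{ex:short} blow up where $\cos t$ vanishes. The next lemma gives the general form of this obstruction.

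\begin{lemma}\label{le:osc}
Let $Y_0\subseteq\E_0$ and $Y_1\subseteq\E_1$. Suppose that $Y_1$ either contains an invariant subspace of codimension one, or has codimension one in an invariant subspace of $\E_1$. Then the Wronskian of $Y_0\oplus Y_1$ has arbitrarily large zeros.
\end{lemma}

\begin{theorem}\label{th:main}
If $\T$ is unbounded above, then every dynamical structure function satisfies $\hti\le\frac74h_\T$.
\end{theorem}

The proof first enlarges $Z$, at most doubling its dimension. Lemma~\ref{le:osc} is then used to show that, with controlled exceptions, a row that is exposed to the removal of states has at least two dimensions to spare. Inequality \eqref{eq:count} limits the number of such rows. We can therefore remove a random quarter of the exposed states and repair the rows that become too small.

\begin{proof}
\emph{Step 1: enlargement.} For each $i$, the operators $\Gamma\in\A$ with $\Gamma(U_i\cap JU_i)\subseteq U_i+JU_i$ form a linear subspace of $\A$. Choose an invertible $\Gamma\in\A$ outside all of these subspaces that are proper. For a subspace $Y$ of $\E_1$ or $\E_1^q$ define
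\[
Y^+=(Y+JY)+\Gamma(Y\cap JY),\qquad Y^-=(Y+JY)\cap\Gamma(Y\cap JY).
\]
Both spaces are $J$-invariant, hence of even dimension. Both operations preserve inclusions and commute with $M_i(\partial)$. The space $Y^+$ contains $Y$ and $Y^-$, and
\begin{equation}\label{eq:pm}
\dim Y^++\dim Y^-=\dim(Y+JY)+\dim(Y\cap JY)=2\dim Y .
\end{equation}

Let $\bar U_i=\Pi_1F_i\supseteq U_i$ and $\bar U=\Pi_1Z\supseteq U$. Put
\[
c_0=\dim(Z\cap\E_0^q),\quad c_1=\dim U,\quad c_2=\dim\bar U-\dim U,\quad D=\dim U^+,\quad \bar D=\dim\bar U^+ .
\]
Then $c_0+c_1+c_2=\dim Z\le h_\T$ and $\dim\Pi_0Z=c_0+c_2$. The part of $U^+$ that will never be removed is $C=U^+\cap\bar U^-$. By \eqref{eq:pm},
\begin{equation}\label{eq:dims}
D\le2c_1,\qquad D\le\bar D,\qquad \dim C\le2c_1+2c_2-\bar D .
\end{equation}
For each row define the nonnegative integers
\begin{align*}
a_i&=\dim U_i^+-\dim U_i, & n_i&=\tfrac12\dim\big(U_i^+/(U_i^+\cap C)\big),\\
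\varepsilon_i&=\dim(\Pi_0F_i\oplus U_i^+)-\nu_i, & b_i&=\dim(\Pi_0F_i\oplus\bar U_i^+)-\nu_i .
\end{align*}
We have $U_i^-\subseteq C$, and $\dim U_i^+/U_i^-=2a_i$ by \eqref{eq:pm}. Also $\varepsilon_i=\dim F_i-\nu_i+a_i$ by \eqref{eq:split}. Hence
\begin{equation}\label{eq:chain}
n_i\le a_i\le\varepsilon_i\le b_i,\qquad b_i\equiv\varepsilon_i\pmod2 .
\end{equation}
Applying \eqref{eq:count} to the family $\Pi_0F_i\oplus\bar U_i^+$ gives
\begin{equation}\label{eq:budget}
\sum_i(b_i-1)_+\le c_0+c_2+\bar D .
\end{equation}

\emph{Step 2: at most $c_0$ rows have $n_i=b_i=1$.} Take such a row. By \eqref{eq:chain}, $a_i=\varepsilon_i=1$. Thus $\dim F_i=\nu_i$ and $\bar U_i^+=U_i^+$. Since $U_i\subseteq\bar U_i\subseteq U_i^+$ and $a_i=1$, the space $\bar U_i$ equals $U_i$ or $U_i^+$. In the second case \eqref{eq:pm} gives $\bar U_i^-=\bar U_i^+=U_i^+$. Then $U_i^+\subseteq C$ and $n_i=0$, a contradiction. Therefore $\bar U_i=U_i$, which means that $F_i=\Pi_0F_i\oplus U_i$.

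As $a_i=1$, the dimension of $U_i$ is odd, so $U_i$ is not $J$-invariant. It follows that $U_i+JU_i=U_i^+$, and that $Y=U_i\cap JU_i$ has codimension one in $U_i$. In particular $\Gamma Y\subseteq U_i+JU_i$. By the choice of $\Gamma$, the invariant space $\A Y$ generated by $Y$ lies in $U_i^+$. Its dimension is even, so it equals $Y$ or $U_i^+$. In both cases Lemma~\ref{le:osc} applies to $F_i$, and $F_i$ fails to be regular at arbitrarily large times. Since $t_+=\infty$, Lemma~\ref{le:exp}b) allows at most $c_0$ such rows.

\emph{Step 3: a random invariant subspace.} Let $\V=(U^+)^\infty/C^\infty$. The operator $J$ makes $\V$ a complex vector space on which $\partial$ is complex-linear, and $2\dim_\C\V=D-\dim C$. Let $\V=\bigoplus_\lambda\V_\lambda$ be its decomposition into generalised eigenspaces, and let $N_\lambda$ be the restriction of $\partial-\lambda$ to $\V_\lambda$.

Let $\V_i$ be the image of $(U_i^+)^\infty$ in $\V$. Since $(U_i^+\cap C)^\infty$ is mapped to zero, $\dim_\C\V_i\le n_i$. An invariant space of scalar functions is cyclic under $\partial$, and so is its image. Thus each $\V_i\cap\V_\lambda$ is spanned by one Jordan chain, of length $n_{i\lambda}\ge0$ say, and $\sum_\lambda n_{i\lambda}\le n_i$.

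Choose $\xi_\lambda\in\{0,1,2,3\}$ independently and uniformly, and put $j_\lambda(r)=\lfloor(r+\xi_\lambda)/4\rfloor$. For every integer $r\ge0$,
\begin{equation}\label{eq:mom}
\Ex\,j_\lambda(r)=\frac r4,\qquad \Ex\,j_\lambda(r)\big(j_\lambda(r)-1\big)\le\frac{r(r-1)}{16}.
\end{equation}
The inequality says that the variance is at most $3r/16$. It holds because the variance is $0$ for $r=0$, is $3/16$ for $r=1$, and never exceeds $1/4$. Define the invariant subspace
\[
\V'=\bigoplus_\lambda\ \sum_{r\ge1}N_\lambda^{\,j_\lambda(r)}\ker N_\lambda^{\,r}.
\]
Both $j_\lambda(r)$ and $r-j_\lambda(r)$ are nondecreasing in $r$. So on a Jordan block of size $l$ the largest summand is the one with $r=l$, and it has codimension $j_\lambda(l)$. Summing over the blocks, the expected complex codimension of $\V'$ is $\frac14\dim_\C\V$. The preimage $U'$ of $\V'$ in $(U^+)^\infty$ is invariant, and
\begin{equation}\label{eq:Uprime}
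\Ex\dim U'=D-\tfrac14(D-\dim C).
\end{equation}

Since $\V_i\cap\V_\lambda\subseteq\ker N_\lambda^{n_{i\lambda}}$, its image under $N_\lambda^{j_\lambda(n_{i\lambda})}$ lies in $\V'$. Hence $\V_i\cap\V'$ has complex codimension at most $\ell_i=\sum_\lambda j_\lambda(n_{i\lambda})$ in $\V_i$. We have $\ell_i\le n_i$, and by \eqref{eq:mom} and independence,
\begin{equation}\label{eq:loss}
\Ex\,\ell_i\le\frac{n_i}4,\qquad \Ex\,\ell_i(\ell_i-1)\le\frac{n_i(n_i-1)}{16}.
\end{equation}

\emph{Step 4: repair.} The invariant space $(\Pi_0F_i)^\infty\oplus\big((U_i^+)^\infty\cap U'\big)$ has dimension at least $\nu_i+\varepsilon_i-2\ell_i$, and it lies in $(\Pi_0Z)^\infty\oplus U'$. Adjoin to it $\pi_i=(2\ell_i-\varepsilon_i)_+$ new real exponentials. Corollary~\ref{co:ti} now gives, for every outcome,
\begin{equation}\label{eq:total}
\hti\le c_0+c_2+\dim U'+\sum_i\pi_i .
\end{equation}
By \eqref{eq:chain}, each row falls under one of the following cases.
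\begin{itemize}
\item If $n_i=0$, then $\pi_i=0$.
\item If $\varepsilon_i\ge2$, then $\pi_i\le2\ell_i(\ell_i-1)/\varepsilon_i$. This is clear for $\ell_i\le1$. For $\ell_i\ge2$ it follows from $\varepsilon_i(2\ell_i-\varepsilon_i)\le\ell_i^2\le2\ell_i(\ell_i-1)$. By \eqref{eq:chain} and \eqref{eq:loss}, $\Ex\pi_i\le(\varepsilon_i-1)/8\le(b_i-1)/8$.
\item If $n_i=\varepsilon_i=1$, then $\Ex\pi_i=\Ex\ell_i\le1/4$. Here $b_i$ is odd, so $\Ex\pi_i\le(b_i-1)/8$ unless $b_i=1$. By Step~2 there are at most $c_0$ exceptions.
\end{itemize}
With \eqref{eq:budget} this yields $\sum_i\Ex\pi_i\le\frac18(c_0+c_2+\bar D)+\frac14c_0$. Taking expectations in \eqref{eq:total} and using \eqref{eq:Uprime} and \eqref{eq:dims},
\begin{align*}
\hti&\le c_0+c_2+\tfrac34D+\tfrac14(2c_1+2c_2-\bar D)+\tfrac18(c_0+c_2+\bar D)+\tfrac14c_0\\
&=\tfrac{11}8c_0+\tfrac{13}8c_2+\tfrac12c_1+\tfrac34D-\tfrac18\bar D\\
&\le\tfrac{11}8c_0+\tfrac{13}8c_2+\tfrac12c_1+\tfrac58D
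\ \le\ \tfrac{11}8c_0+\tfrac{13}8c_2+\tfrac74c_1\ \le\ \tfrac74h_\T .\qedhere
\end{align*}
\end{proof}

\subsection{The constant $7/4$ is sharp}

A single sinusoid has zeros, but two sinusoids of equal frequency and different damping can form a regular space. The Wronskian of $e^{-\sigma_1t}\cos(\omega t-\alpha_1)$ and $e^{-\sigma_2t}\cos(\omega t-\alpha_2)$ is
\[
e^{-(\sigma_1+\sigma_2)t}\big[\omega\sin(\alpha_2-\alpha_1)+(\sigma_1-\sigma_2)\cos(\omega t-\alpha_1)\cos(\omega t-\alpha_2)\big].
\]
It never vanishes if
\begin{equation}\label{eq:phase}
\omega\,|\sin(\alpha_2-\alpha_1)|>|\sigma_1-\sigma_2| .
\end{equation}
A periodic row can therefore use one dimension from each of two conjugate pairs of modes. An invariant space contains both dimensions of a pair or neither.

\begin{theorem}\label{th:sharp}
For every integer $k\ge1$ there is a dynamical structure function with $p=2k(4k+1)$ and $P=0$ such that:
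\begin{itemize}
\item[a)] it has an exponentially stable realisation on $\R$, with real-analytic $2\pi$-periodic coefficients and at most $k(4k+1)$ hidden states;
\item[b)] $\hti\ge k(7k+1)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the relations.} Index the measured states by the $p$ edges $e$ of the complete graph on $4k+1$ vertices. Let $E_j$ be the set of the $4k$ edges at vertex $j$. Choose distinct $\sigma_j\in(-\frac12,0)$, and put $\lambda_j=\sigma_j+\ii$ and $\chi_j(s)=(s-\sigma_j)^2+1$. For $e\in E_j$ we shall choose $v_{je}\in\R^k$ and $\theta_{je}\in\C\setminus\{0\}$. Let $\N_j$ be the space of functions $\varphi=(\varphi_e)$ that vanish outside $E_j$ and have the form
\begin{equation}\label{eq:Nj}
\varphi_e=\re\big(x_{je}\theta_{je}e^{-\lambda_jt}\big)\quad(e\in E_j),\qquad x_{je}\in\C,\quad\sum_{e\in E_j}x_{je}v_{je}=0 .
\end{equation}
Each $\N_j$ is invariant. We claim that the parameters can be chosen so that:
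\begin{itemize}
\item[(i)] for each $j$, any $k$ of the vectors $v_{je}$ are independent;
\item[(ii)] $|\sin\arg(\theta_{je}/\theta_{le})|>\frac12$ for every edge $e=\{j,l\}$;
\item[(iii)] the map $\varphi\mapsto(\varphi,\partial\varphi,\partial^2\varphi)(0)$ is injective on $\bigoplus_j\N_j$.
\end{itemize}
For $e=\{j,l\}$, write the solution of $\chi_j(\partial)\chi_l(\partial)g=0$ with initial data $(0,0,0,1)$ as
\[
g_e=\re(\gamma_{je}e^{-\lambda_jt})+\re(\gamma_{le}e^{-\lambda_lt}).
\]
Neither coefficient is zero, since otherwise $g_e$ would solve a second-order equation with zero initial data. Put $\eta_{je}=\gamma_{je}/\theta_{je}$. If $\varphi$ is in the kernel of the map in (iii), then $\varphi_e=\tau_eg_e$ with $\tau_e\in\R$. Hence $x_{je}=\tau_e\eta_{je}$, and
\[
\sum_{e\in E_j}\tau_e\,\eta_{je}v_{je}=0\quad\text{in }\C^k\text{ for every }j .
\]
These are $2k(4k+1)=p$ real equations in the $p$ unknowns $\tau_e$. Their determinant is a polynomial in $\re\eta$, $\operatorname{Im}\eta$ and $v$.

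This polynomial is not zero. To see this, orient the edges from $j$ to $j+1,\dots,j+2k$ modulo $4k+1$. At each vertex take $v_{je}=0$ on the incoming edges, and let the products $\eta_{je}v_{je}$ on the outgoing edges be $\mathbf e_1,\dots,\mathbf e_k,\ii\mathbf e_1,\dots,\ii\mathbf e_k$. The equations then force $\tau=0$. So (i), (iii) and $\eta_{je}\neq0$ hold on a dense set of parameters $(\eta,v)$. Condition (ii) holds on a nonempty open set. This proves the claim.

\emph{Step 2: the dynamical structure function.} By (i), $\dim\N_j=6k$. Thus $\bigoplus_j\N_j$ has dimension $3p$, and the map in (iii) is bijective. On this space $\partial^3\varphi(0)$ is therefore a linear function of $(\varphi,\partial\varphi,\partial^2\varphi)(0)$. By invariance under translation, the same relation holds at all times. Hence there is a real $p\times p$ matrix polynomial $M(s)=s^3I+\cdots$, with rows $M_e$, such that $\sum_eM_e(\partial)\varphi_e=0$ on $\bigoplus_j\N_j$. The solution space $\N$ of this equation has dimension $3p$, so
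\[
\N=\bigoplus_j\N_j .
\]
In particular, the roots of $\det M$ are the $\lambda_j$ and their conjugates.

No row $M_e$ vanishes at a point $\mu\in\C$. Otherwise $\N$ would contain the element whose only nonzero component is $\varphi_e=\re e^{-\mu t}$, which \eqref{eq:Nj} excludes because $v_{je}\ne0$. Put $d_e=M[e,e]$ and $Q=I-\operatorname{diag}(d_e)^{-1}M$. Then $Q$ is strictly proper with zero diagonal, and $d_e$ is the least common denominator of row $e$. So $M$ is the matrix \eqref{eq:M} of $[Q,0]$, apart from zero columns, and every $\nu_e$ equals $2$.

\emph{Step 3: the periodic realisation.} For $e=\{j,l\}$ let
\[
F_e=\spn\big\{\re(\theta_{je}e^{-\lambda_jt}),\ \re(\theta_{le}e^{-\lambda_lt})\big\}.
\]
By (ii) and \eqref{eq:phase}, $F_e$ is regular on $\R$. The real solutions $x$ in \eqref{eq:Nj} give a subspace of $\N_j\cap\bigoplus_eF_e$ of dimension $3k$. By \eqref{eq:rank},
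\[
\dim Z(F)\le2p-3k(4k+1)=k(4k+1).
\]
Proposition~\ref{pr:suf}b) gives a).

\emph{Step 4: time-invariant realisations.} Now let $F$ be any invariant family with $\dim F_e\ge2$. The space $K=\N\cap\bigoplus_eF_e$ is invariant, so $K=\bigoplus_j(K\cap\N_j)$. Let $r_j$ be the number of edges $e\in E_j$ with $\ker\chi_j(\partial)\subseteq F_e$. An invariant space that meets $\ker\chi_j(\partial)$ nontrivially contains it. Hence the elements of $K\cap\N_j$ are supported on these $r_j$ edges, and (i) gives $\dim(K\cap\N_j)\le2(r_j-k)_+$.

Let $S=\{j:r_j\le k\}$ and $n=|S|$. Counting separately the edges with both ends in $S$,
\[
\sum_e\dim F_e\ge2\sum_{j\notin S}r_j+2\binom n2 .
\]
By \eqref{eq:rank},
\[
\dim Z(F)\ge2k(4k+1-n)+n(n-1)=2k(4k+1)-n(2k+1-n).
\]
For an integer $n$ we have $n(2k+1-n)\le k(k+1)$. So $\dim Z(F)\ge k(7k+1)$, and Corollary~\ref{co:ti} gives b).
\end{proof}

Since $(7k+1)/(4k+1)\to7/4$, the three theorems answer Problem~\ref{prob}.

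\begin{corollary}
The least constant $\kappa$ is $2$ if $\T$ is bounded, and $7/4$ if $\T$ is unbounded above.
\end{corollary}

\begin{remark}
For $k=1$, five periodic hidden states do the work of eight time-invariant ones. By Theorem~\ref{th:main}, five can never do the work of nine on a half-line.
\end{remark}

\begin{remark}
The choice $P=0$ is not needed for sharpness. Take a nonzero column $e$ of $Q$, delete row $e$, and regard $y_e$ as an input. The new dynamical structure function has $P\ne0$, and deleting the equation of $y_e$ gives a periodic realisation of it. The number $\hti$ falls by at most $2$, because an invariant family for the other rows can be completed by any two-dimensional invariant $F_e$.
\end{remark}

\begin{remark}
The results also apply to nonlinear networks. If the linearisation of a $C^1$ network along a trajectory, with continuous input and defined for all large times, realises $[Q,P]$, then the network has at least $\frac47\hti$ hidden states. Conversely, replace $t$ in Theorem~\ref{th:sharp} by an additional hidden state $\vartheta$ with $\dot\vartheta=1$. This gives an autonomous analytic network with at most $k(4k+1)+1$ hidden states. From $y=0$, $z=0$ and any $\vartheta$, its responses are exactly those of a dynamical structure function with $\hti\ge k(7k+1)$.
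\end{remark}

\section{AN ILLUSTRATIVE NETWORK}

The saving already occurs in a ring of three measured states.

\begin{example}
Let $\chi_j(s)=(s+j)^2+100$ and $\lambda_j=-j+10\ii$ for $j=1,2,3$, with subscripts taken modulo $3$. Let $P=0$ and
\[
Q=\frac1{s+2}\begin{bmatrix}0&0&\chi_1/\chi_3\\ \chi_2/\chi_1&0&0\\0&\chi_3/\chi_2&0\end{bmatrix}.
\]
Each link has a notch at the resonance of the next link. Here $\nu_j=2$ and $M_j=(s+2)\chi_{j-1}\mathbf e_j^T-\chi_j\mathbf e_{j-1}^T$.

\emph{Step 1: relations.} Put
\[
\beta_j=\frac{(\lambda_j+2)\chi_{j-1}(\lambda_j)}{\chi_{j+1}(\lambda_j)},\qquad
\varphi_j=\re e^{-\lambda_jt},\qquad \psi_{j+1}=\re(\beta_je^{-\lambda_jt}).
\]
Substitution gives $M_j(\partial)\varphi_j+M_{j+1}(\partial)\psi_{j+1}=0$. So the family $F_j=\spn\{\varphi_j,\psi_j\}$ has $\dim Z(F)\le3$.

\emph{Step 2: regularity.} We have $\chi_l(\lambda_j)=(l-j)(l-j+20\ii)$ for $j,l\in\{1,2,3\}$. Modulo $\pi$, each of the three factors in $\beta_j$ has argument within $0.1$ of $\pi/2$. Thus $10|\sin\arg\beta_j|\ge10\cos0.3>2$, and \eqref{eq:phase} holds. Also $\det M=\chi_1\chi_2\chi_3\big((s+2)^3-1\big)$ has its roots in $\re s<0$. Proposition~\ref{pr:suf} gives a stable realisation of period $\pi/5$ with at most three hidden states.

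\emph{Step 3: constant coefficients.} Suppose that an invariant family has $\dim F_j\ge2$ and $\dim Z(F)\le3$. Then $M_j(\partial)F_j$ and $M_{j+1}(\partial)F_{j+1}$ share a nonzero element $M_j(\partial)\varphi$. Its entry $j-1$ must vanish, so $\chi_j(\partial)\varphi=0$. Thus the invariant space $Z(F)$ has all six modes $\lambda_j,\bar\lambda_j$, a contradiction. On the other hand, $F_1=F_2=F_3=\ker\chi_1(\partial)$ gives $\dim Z(F)\le4$. Hence $\hti=4$, and Theorem~\ref{th:main} shows that $h_\R=3$.

\emph{Step 4: inputs.} Append to $M$ a column $(f_1,f_2,f_3)^T$ of real polynomials of degree at most $2$. The relations of Step~1 persist if $f_j(\lambda_j)+\beta_jf_{j+1}(\lambda_j)=0$ for all $j$. These are six real equations in nine coefficients, so the same saving occurs with some $P\ne0$.
\end{example}

\section{CONCLUSION}

The number of hidden states certified by a dynamical structure function depends on whether the network is assumed to be time-invariant. For real continuous-time networks, dropping this assumption can halve the number on a bounded interval. On an interval that is unbounded above, at least four sevenths of it remains, and stable periodic networks approach this fraction. Nothing is lost when the poles and zeros of $[I-Q,P]$ are real. We have not treated discrete time, where a Wronskian can change sign without vanishing, nor the computation of $h_\T$ for a given $[Q,P]$.

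\appendix
\section{Appendix: proofs of Propositions~\ref{pr:nec}, \ref{pr:suf} and~\ref{pr:count}}\label{app:A}

Fix a row $i$ and write $\nu=\nu_i$. This row of $[Q,P]$ has the observable realisation
\begin{equation}\label{eq:obs}
\dot x_r=x_{r-1}-M_{ir}w\quad(0\le r\le\nu),\qquad x_{-1}=0,\quad y_i=x_\nu ,
\end{equation}
whose inputs are the entries of $w$ other than $y_i$. For $\varphi\in C^{\nu+1}(\T)$, a telescoping sum gives Green's identity along the solutions of \eqref{eq:obs}:
\begin{equation}\label{eq:green}
\frac d{dt}\sum_{r=0}^{\nu}(\partial^r\varphi)\,x_r=-\big(M_i(\partial)\varphi\big)w .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:nec}]
Change the hidden coordinates by a fundamental matrix of $A_{22}(t)$. This changes no response, and it gives $\dot z=H(t)w$ with $H$ continuous. Let $Z_H$ be the span of the $h$ rows of $H$, regarded as functions on $\T$. Put
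\[
F_i=\{\varphi\in C^{\nu_i+1}(\T):M_i(\partial)\varphi\in Z_H\}.
\]
Since $M_i(\partial)$ is injective, $F$ is a family, and $\dim Z(F)\le h$.

Fix $t_0\in\T$. Drive $\Sigma_i$ and \eqref{eq:obs} from rest by the same input, with compact support in $(t_-,t_0]$. The two outputs agree. By observability, $x(t_0)$ is a linear function of the output after $t_0$, and that output is a linear function of $(y_i(t_0),z(t_0))$. Hence there are scalars $\alpha_r$ and row vectors $L_r$, independent of the input, such that
\[
x_r(t_0)=\alpha_ry_i(t_0)+L_rz(t_0).
\]
Fix $r<\nu$ and put $\zeta=L_rH\in Z_H$. Let $\varphi$ solve the scalar equation $d_i(\partial)\varphi=\zeta[i]$, with $\partial^r\varphi(t_0)=-1$, $\partial^\nu\varphi(t_0)=\alpha_r$, and $\partial^l\varphi(t_0)=0$ for the other $l<\nu$. By \eqref{eq:green},
\[
\int_{t_-}^{t_0}\big(M_i(\partial)\varphi\big)w\,dt=x_r(t_0)-\alpha_ry_i(t_0)=L_rz(t_0)=\int_{t_-}^{t_0}\zeta w\,dt .
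\]
Entry $i$ of $\zeta-M_i(\partial)\varphi$ is zero, and the other entries of $w$ are arbitrary. Therefore $\zeta=M_i(\partial)\varphi$ on $(t_-,t_0]$.

Let $Z_i(t_0)$ be the space of those elements of $Z_H$ that agree on $(t_-,t_0]$ with $M_i(\partial)\varphi$ for some $\varphi\in C^{\nu+1}(\T)$. These finite-dimensional spaces decrease as $t_0$ grows. So they are constant, for all $i$, on some interval $[t_*,t_+)$. Let $t_0$ lie in this interval. Then the $\zeta$ found above has a preimage under $M_i(\partial)$ on every $(t_-,t]$. By injectivity these preimages agree with each other, and with $\varphi$ on $(t_-,t_0]$. They define an element of $F_i$ with the same derivatives at $t_0$ as $\varphi$. Letting $r=0,\dots,\nu-1$ shows that $F_i$ is regular at $t_0$.

For constant coefficients, $H=e^{-A_{22}t}[A_{21},B_2]$, so $Z_H$ is invariant. The elements of $F_i$ are then smooth, and $F_i$ is invariant.
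\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:suf}]
Let the rows of $H(t)$ be a basis of $Z(F)$, and let the entries of the column $\phi_i(t)$ be a basis of $F_i$. Then $M_i(\partial)\phi_i=S_iH$ for a constant matrix $S_i$. By regularity, $\Psi_i=[\phi_i,\partial\phi_i,\dots,\partial^{\nu_i-1}\phi_i]$ has full column rank. Choose a continuous row vector $g_i(t)$ with $g_i\Psi_i=[0,\dots,0,1]$, taking $g_i=0$ if $\nu_i=0$. Consider the network
\begin{equation}\label{eq:real}
\dot z=Hw,\qquad \dot y_i=-g_iS_iz-(g_i\,\partial^{\nu_i}\phi_i)\,y_i-M_{i\nu_i}w .
\end{equation}
Take a solution of \eqref{eq:obs} from rest, and put $z=\int_{t_-}^tHw$. By \eqref{eq:green},
\begin{equation}\label{eq:Sz}
S_iz=-\Psi_i\,[x_0,\dots,x_{\nu_i-1}]^T-(\partial^{\nu_i}\phi_i)\,y_i .
\end{equation}
Multiplying by $g_i$, we see that the right-hand side of the equation for $y_i$ in \eqref{eq:real} equals $x_{\nu_i-1}-M_{i\nu_i}w=\dot y_i$. So $(y_i,z)$ is the solution of $\Sigma_i$ from rest, and \eqref{eq:real} realises $[Q,P]$.

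In cases a) and b) we can write
\[
\phi_i=e^{-\Lambda_it}\tilde\phi_i,\qquad H=e^{-\Lambda t}\tilde H,\qquad\Lambda_iS_i=S_i\Lambda .
\]
In case a), define $\Lambda_i$ and $\Lambda$ by $\partial\phi_i=\Lambda_i\phi_i$ and $\partial H=\Lambda H$. Then $\tilde\phi_i$ and $\tilde H$ are constant. In case b), the spaces $F_i$ and $Z(F)$ split into direct sums according to $\sigma$, and $M_i(\partial)$ respects the splitting. In adapted bases $\Lambda_i$ and $\Lambda$ are diagonal with entries $\sigma$, while $\tilde\phi_i$ and $\tilde H$ are analytic and periodic.

The matrix $\tilde\Psi_i=e^{\Lambda_it}\Psi_i$ has columns $(\Lambda_i+\partial)^r\tilde\phi_i$. Let $\tilde g_i$ be the last row of $(\tilde\Psi_i^T\tilde\Psi_i)^{-1}\tilde\Psi_i^T$, or zero if $\nu_i=0$. Take $g_i=\tilde g_ie^{\Lambda_it}$ and $\tilde z=e^{\Lambda t}z$. Then \eqref{eq:real} becomes
\begin{equation}\label{eq:floq}
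\dot{\tilde z}=\Lambda\tilde z+\tilde Hw,\qquad
\dot y_i=-\tilde g_iS_i\tilde z-\big(\tilde g_i(\Lambda_i+\partial)^{\nu_i}\tilde\phi_i\big)y_i-M_{i\nu_i}w .
\end{equation}
These coefficients are constant in case a), and analytic and periodic in case b).

Finally, let $\dim F_i=\nu_i$. In \eqref{eq:real} the pair $(y_i,S_iz)$ obeys a closed system of order $\nu_i+1$, driven by the other entries of $w$. Formula \eqref{eq:Sz} maps the solutions of \eqref{eq:obs} to solutions of this system, and at each time it is an invertible change of state. So every solution of the network, from any initial state, satisfies $M_i(d/dt)w=0$ for all $i$. With $u=0$, the assumption on the determinant shows that $y$ decays exponentially. By \eqref{eq:floq} so does $\tilde z$, because $\Lambda$ is stable and $\tilde H$ is bounded. For a periodic system this is exponential stability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:count}]
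Let $S\subseteq\{1,\dots,p\}$, and let $\varphi\in\N$ vanish outside $S$. By \eqref{eq:M}, for $j\in S$, entry $j$ of $\sum_iM_i(\partial)\varphi_i=0$ expresses $\partial^{\nu_j+1}\varphi_j$ through the $\partial^r\varphi_i$ with $i\in S$ and $r\le\nu_i$. This is a first-order system with constant coefficients, of dimension $\sum_{i\in S}(\nu_i+1)$. So these relations are exponential polynomials, and they form a space of at most that dimension.

The space $\N$ is invariant. For each of its modes $\lambda$, its complexification therefore contains an eigenfunction $e^{-\lambda t}x$ with $x\ne0$, and then $x^TM(\lambda)=0$.

For \eqref{eq:count}, take $S=\{i:\dim F_i>\nu_i+1\}$. The map $\bigoplus_{i\in S}F_i\to Z(F)$ has a kernel of dimension at most $\sum_{i\in S}(\nu_i+1)$, and the inequality follows.
\end{proof}

\section{Appendix: proofs of Lemmas~\ref{le:exp}, \ref{le:limit} and~\ref{le:osc}}\label{app:B}

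\begin{proof}[Proof of Lemma~\ref{le:exp}]
Start with the family of Proposition~\ref{pr:nec} for $h=h_\T$. Let $K=\N\cap\bigoplus_iF_i$, and let $K_i\subseteq F_i$ be the $i$th coordinate projection of $K$. By Proposition~\ref{pr:count}, $K_i$ consists of exponential polynomials whose modes are zeros of $M$.

If $K_i=F_i$, leave $F_i$ unchanged. Otherwise replace $F_i$ by the span of $K_i$ and $\dim F_i-\dim K_i$ functions $e^{-\mu t}$. Choose the numbers $\mu$ real, distinct across all rows, and different from the zeros of $M$. The dimensions of the $F_i$ are unchanged and $K$ still lies in $\bigoplus_iF_i$. By \eqref{eq:rank}, $\dim Z(F)$ does not increase.

The functions $M_i(\mu)e^{-\mu t}$ are independent elements of the new $Z(F)$ with real modes. So at most $c_0$ rows have been changed, and the other rows remain regular on $[t_*,t_+)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:limit}]
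Attach a real number $\rho_\lambda$ to each root $\lambda$ of $\chi$, with $\rho_\lambda=\rho_\mu$ exactly when $\mu\in\{\lambda,\bar\lambda\}$. Let $X\in\A$ act as $\rho_\lambda+(\partial-\lambda)$ on the generalised eigenspace of $\lambda$. Then $X$ has real spectrum, and its spectral projections are polynomials in $X$. On the range of the projection for $\rho_\lambda$, with $\operatorname{Im}\lambda\ge0$, we have $\partial=X-\rho_\lambda+\re\lambda+(\operatorname{Im}\lambda)J$. So $\partial$ is a real polynomial in $X$ and $J$.

The Pl\"ucker vector of $e^{\tau X}Y$ is a finite sum of terms $\tau^re^{c\tau}v_{c,r}$ with $c$ real. After division by its dominant scalar factor, it converges to a nonzero vector as $\tau\to\infty$. Hence $Y^\infty=\lim_{\tau\to\infty}e^{\tau X}Y$ exists in the Grassmannian. The limit is fixed by every $e^{\tau X}$, so it is $X$-invariant. It is $J$-invariant because $J$ commutes with $X$. Therefore it is invariant. Inclusions pass to the limit, and the injective map $M_i(\partial)$ commutes with $e^{\tau X}$.
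\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:osc}]
Let $\partial$ act as a derivation on the exterior algebra of $\E$. Call an element \emph{real} or \emph{nonreal} if it lies in the sum of the generalised eigenspaces with real or with nonreal eigenvalues, respectively. Let $\Omega_0$ and $\Omega_1$ be the exterior products of bases of $Y_0$ and $Y_1$. Then $\Omega_0$ is real.

We claim that $\Omega_1$ is nonreal. In the first case, $\Omega_1=\Omega\wedge g$, where $g\in\E_1$ and $\Omega$ spans the top exterior power of an invariant space. So $\Omega$ is an eigenvector whose eigenvalue is a real trace, and the claim follows. In the second case, $\Omega_1\in\bigwedge^{n-1}Y'$ for an invariant $Y'\subseteq\E_1$ of dimension $n$. The eigenvalues on that space are $\operatorname{tr}(\partial|_{Y'})-\lambda$ with $\lambda$ nonreal, and the claim follows again.

Thus $\Omega_0\wedge\Omega_1$ is nonreal. The Wronskian at time $t$ is a fixed linear functional of $e^{-t\partial}(\Omega_0\wedge\Omega_1)$, so it is a real exponential polynomial without real modes. Unless it vanishes identically, it equals $t^re^{-\sigma t}(f(t)+o(1))$ as $t\to\infty$, where $f$ is a nonzero trigonometric sum without constant term. The function $f$ is bounded and has mean zero, while $f^2$ has positive mean. Hence, for some $\delta>0$, it takes values above $\delta$ and below $-\delta$ at arbitrarily large times. The Wronskian therefore changes sign at arbitrarily large times.
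\end{proof}

\end{document}
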